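\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CMAL}{\texttt{CMA Light}}

\title{\CMAL: a short convergence proof for non-convex finite sum optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\CMAL{} is a mini-batch gradient method of Coppola, Liuzzi and Palagi that monitors its progress through the batch losses collected during an epoch. Their main theorem states that the iterates have a stationary limit point. We give a short, self-contained proof. Boundedness follows from the pigeonhole principle, and stationarity follows from one lower bound on the linesearch step. The gradients need only be continuous. The original proof relies on two instructions that differ from the printed pseudocode, and we prove the theorem for the method with those two instructions. This cannot be avoided: if either instruction is left as printed, the theorem fails on a quadratic in one variable.
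\end{abstract}

\section{Introduction}
\label{sec:intro}
We study the finite sum problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^n} f(w)=\sum_{i=1}^P f_i(w),
\end{equation}
with smooth and possibly non-convex components $f_i$. In supervised learning, $f_i$ is the loss on one batch of data, and evaluating $f$ costs a full pass over the dataset.

The Incremental Gradient method takes one gradient step for each component in turn. Its stepsize can be prescribed in advance \cite{BT}, or reduced whenever a test detects too little progress \cite{Tseng}. The Controlled Minibatch Algorithm (CMA) of Seccia, Coppola, Liuzzi and Palagi \cite{CMA} is of the second kind. It combines a watchdog test with a derivative-free linesearch, and it evaluates $f$ after every epoch. In \CMAL{} \cite{CMAL}, the watchdog uses the sum of the batch losses, which is already available. The main result \cite[Proposition 6]{CMAL} is that the iterates have limit points, at least one of which is stationary. (All references to \cite{CMAL} are to its arXiv version of July 2023.)

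The proof in \cite{CMAL} imports Lipschitz estimates for the inner iterates from \cite{CMA}. It obtains boundedness from an induction over four cases, followed by a contradiction argument on three index sets. It then splits a subsequence twice and treats three cases by separate limit arguments. The analysis of the later variant F-CMA \cite{FCMA} follows a similar plan under additional bounds on the gradients. We know of no shorter treatment.

Our aim is to replace this machinery by two observations.
\begin{itemize}
\item If the batch losses of an epoch add up to at most $f(w^0)$, then one of them is at most its value at $w^0$. The epoch therefore passes through a fixed compact set.
\item Near a non-stationary point, the linesearch passes all of its tests up to a fixed steplength. A small stepsize is therefore never reduced there.
\end{itemize}
The proof uses no result of \cite{CMA,CMAL} and no Lipschitz constant. We do retain the outline of those papers: prove boundedness, show that the stepsize vanishes, and examine the iterations that reduce it. Propositions \ref{prop:direction} and \ref{prop:zeta} below are condensed forms of their arguments. The second observation applies the classical principle that Armijo-type steps are locally bounded away from zero at non-stationary points \cite{Armijo,Polak}.

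One qualification is necessary. For the pseudocode exactly as printed in \cite{CMAL}, the theorem is false. The proofs in that paper tacitly use two different instructions, stated below as (C1) and (C2). We prove the whole theorem, for all admissible parameters and starting points, for the method with these instructions.

Section \ref{sec:assumptions} gives the assumptions and describes an epoch. Section \ref{sec:convergence} contains the method and the proof. Section \ref{sec:printed} shows that both (C1) and (C2) are needed, and Section \ref{sec:conclusions} concludes.

\section{Assumptions and background}
\label{sec:assumptions}
The following assumptions are in force throughout.

\begin{assumption}\label{ass:level}
For every $u\in\R^n$, the level set $\mathcal L(u)=\{w: f(w)\le f(u)\}$ is compact.
\end{assumption}

\begin{assumption}\label{ass:smooth}
Every $f_i$ is continuously differentiable.
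\end{assumption}

\begin{assumption}\label{ass:components}
Every $f_i$ is non-negative, and $\mathcal L_i(u)=\{w: f_i(w)\le f_i(u)\}$ is compact for every $u\in\R^n$.
\end{assumption}

Assumptions \ref{ass:level} and \ref{ass:components} are those of \cite{CMAL}. Assumption \ref{ass:smooth} is weaker than the Lipschitz continuity of the gradients required there.

Given a point $w^k$ and a stepsize $\zeta^k>0$, an epoch computes
\begin{equation}\label{eq:inner}
\widetilde w^k_0=w^k,\qquad
\widetilde w^k_i=\widetilde w^k_{i-1}-\zeta^k\nabla f_i(\widetilde w^k_{i-1}),\quad i=1,\dots,P.
\end{equation}
It returns a direction and an estimate of the objective,
\begin{equation}\label{eq:output}
d^k=-\sum_{i=1}^P\nabla f_i(\widetilde w^k_{i-1}),\qquad
\tilde f^{k+1}=\sum_{i=1}^P f_i(\widetilde w^k_{i-1}).
\end{equation}
In particular, $\widetilde w^k_P=w^k+\zeta^kd^k$.

\begin{proposition}\label{prop:direction}
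If $w^k\to\bar w$ and $\zeta^k\to0$ along a subsequence, then $d^k\to-\nabla f(\bar w)$ along that subsequence.
\end{proposition}
\begin{proof}
The gradients are continuous, so \eqref{eq:inner} gives $\widetilde w^k_i\to\bar w$ by induction on $i$. Now take the limit in \eqref{eq:output}.
\end{proof}

\section{Convergence properties of \CMAL}
\label{sec:convergence}
Algorithm \ref{alg:ls} is the linesearch and Algorithm \ref{alg:main} is the full method. Branches (a), (b), (c), (d) correspond to Steps 7, 10, 15, 17 of \cite[Algorithm 4]{CMAL}.

\begin{algorithm}[ht]
\caption{\texttt{Linesearch}$(w,d,\zeta)$}\label{alg:ls}
\begin{algorithmic}[1]
\State $\alpha=\zeta$, \ $v=f(w+\zeta d)$ \Comment{(C1)}
\State \textbf{if} $v>f(w)-\gamma\alpha\|d\|^2$ \textbf{then return} $0$
\While{$f(w+(\alpha/\delta)d)\le\min\{f(w)-\gamma\alpha\|d\|^2,\ v\}$}
\State $\alpha=\alpha/\delta$, and then $v=f(w+\alpha d)$
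\EndWhile
\State \textbf{return} $\alpha$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\CMAL}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $w^0\in\R^n$, $\zeta^0,\tau>0$ and $\theta,\gamma,\delta\in(0,1)$; put $\phi^0=\tilde f^0=f(w^0)$
\For{$k=0,1,\dots$}
\State Obtain $d^k$ and $\tilde f^{k+1}$ from \eqref{eq:inner}--\eqref{eq:output}
\If{$\tilde f^{k+1}\le\min\{\phi^k-\gamma\zeta^k,\ f(w^0)\}$}
\State \textbf{(a)} \ $\zeta^{k+1}=\zeta^k$, \ $\phi^{k+1}=\tilde f^{k+1}$, \ $\alpha^k=\zeta^k$
\ElsIf{$\|d^k\|\le\tau\zeta^k$}
\State \textbf{(b)} \ $\zeta^{k+1}=\theta\zeta^k$, \ $\phi^{k+1}=\phi^k$, \
$\alpha^k=\begin{cases}\zeta^k&\text{if }\tilde f^{k+1}\le f(w^0)\\0&\text{otherwise}\end{cases}$
\Else
\State $\widetilde\alpha^k=\texttt{Linesearch}(w^k,d^k,\zeta^k)$, \ $\hat f^{k+1}=f(w^k+\widetilde\alpha^kd^k)$
\State $\phi^{k+1}=\min\{\hat f^{k+1},\tilde f^{k+1},\phi^k\}$
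\If{$\widetilde\alpha^k\|d^k\|^2\le\tau\zeta^k$}
\State \textbf{(c)} \ $\zeta^{k+1}=\theta\zeta^k$, \
$\alpha^k=\begin{cases}
\widetilde\alpha^k&\text{if }\widetilde\alpha^k>0,\ \hat f^{k+1}\le f(w^0)\\
\zeta^k&\text{if }\widetilde\alpha^k=0,\ \tilde f^{k+1}\le f(w^0)\\
0&\text{otherwise}\end{cases}$
\Else
\State \textbf{(d)} \ $\zeta^{k+1}=\zeta^k$, \ $\alpha^k=\widetilde\alpha^k$ \Comment{(C2)}
\EndIf
\EndIf
\State $w^{k+1}=w^k+\alpha^kd^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Apart from notation, the two marked lines are the only differences from the printed pseudocode.
\begin{itemize}
\item[(C1)] \emph{The linesearch starts from the true value $v=f(w+\zeta d)$.} The printed linesearch starts from the estimate $\tilde f$. However, the proofs of Lemma 2 and Proposition 6 in \cite{CMAL} both read its first test as a test on $f(w+\zeta d)$, which is also the test in \cite{CMA}.
\item[(C2)] \emph{Branch \textup{(d)} takes the step found by the linesearch.} The printed branch sets $\alpha^k=0$ when $\hat f^{k+1}>f(w^0)$. However, the proof of Proposition 5 in \cite{CMAL} identifies $\alpha^k$ with $\widetilde\alpha^k$ in this branch.
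\end{itemize}
These changes cost at most one evaluation of $f$ per linesearch. Branches (a) and (b) still need none.

The linesearch is called only when $d^k\neq0$. We need two facts about it.

\begin{lemma}\label{lem:ls}
Let $d\ne0$ and $\zeta>0$. Algorithm \ref{alg:ls} terminates, and its output $\widetilde\alpha$ has the following properties.
\begin{enumerate}
\item[(i)] $f(w+\widetilde\alpha d)\le f(w)-\gamma\delta\,\widetilde\alpha\|d\|^2$.
\item[(ii)] If $r\ge\zeta$ and $\nabla f(w+td)^Td\le-\gamma\|d\|^2$ for all $t\in[0,r]$, then $\widetilde\alpha>\delta r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Inequality (i) holds for the step $0$, for the step $\zeta$ if line 2 does not return, and for every step $\alpha/\delta$ admitted at line 3. Since $f\ge0$, it bounds all these steps by $f(w)/(\gamma\delta\|d\|^2)$. Hence the loop is finite.

Under the hypothesis of (ii), the function $t\mapsto f(w+td)$ decreases on $[0,r]$ and is at most $f(w)-\gamma t\|d\|^2$ there. So line 2 does not return. As $v=f(w+\alpha d)$ throughout, the loop continues whenever $\alpha/\delta\le r$.
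\end{proof}

Next we bound the iterates.

\begin{lemma}\label{lem:bounded}
The sequence $\{w^k\}$ generated by Algorithm \ref{alg:main} is bounded.
\end{lemma}
\begin{proof}
Define
\[
B_0=\bigcup_{i=1}^P\mathcal L_i(w^0),\qquad
B_{j+1}=\bigcup_{i=1}^P\{w-\zeta\nabla f_i(w):\ w\in B_j,\ 0\le\zeta\le\zeta^0\}.
\]
These sets are compact, and $w^0\in B_0\subseteq B_1\subseteq\cdots$. Let $u$ maximize $f$ on $B_P$.

At each iteration, either $\alpha^k\in\{0,\widetilde\alpha^k\}$, or $\alpha^k=\zeta^k$ and $\tilde f^{k+1}\le f(w^0)$. In the first case $f(w^{k+1})\le f(w^k)$ by Lemma \ref{lem:ls}(i). In the second case
\[
\sum_{i=1}^P f_i(\widetilde w^k_{i-1})\le\sum_{i=1}^P f_i(w^0),
\]
so $\widetilde w^k_{i-1}\in\mathcal L_i(w^0)\subseteq B_0$ for some $i$. At most $P$ steps of the epoch remain, so $w^{k+1}=\widetilde w^k_P\in B_P$ and $f(w^{k+1})\le f(u)$. By induction, every iterate lies in the compact set $\mathcal L(u)$.
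\end{proof}

Let $K$ be the set of iterations that reduce the stepsize, that is, those that take branch (b) or (c).

\begin{proposition}\label{prop:zeta}
The set $K$ is infinite, and hence $\zeta^k\to0$.
\end{proposition}
\begin{proof}
Otherwise, from some iteration on, $\zeta^k$ equals a constant $\zeta>0$ and only (a) and (d) occur. The sequence $\{\phi^k\}$ is non-negative and non-increasing, and (a) lowers it by at least $\gamma\zeta$. So (a) occurs finitely often. By Lemma \ref{lem:ls}(i), every later iteration lowers $f$ by at least $\gamma\delta\widetilde\alpha^k\|d^k\|^2>\gamma\delta\tau\zeta$. This contradicts $f\ge0$.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:main}
Under Assumptions \ref{ass:level}--\ref{ass:components}, the sequence $\{w^k\}$ generated by Algorithm \ref{alg:main} has limit points, and at least one of them is stationary. More precisely, $\{w^k\}_{k\in K}$ has limit points, and all of them are stationary.
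\end{proposition}
\begin{proof}
Limit points of $\{w^k\}_{k\in K}$ exist by Lemma \ref{lem:bounded} and Proposition \ref{prop:zeta}. Let $w^k\to\bar w$ along $K'\subseteq K$, and suppose that $g=\nabla f(\bar w)\ne0$. Along $K'$ we have $\zeta^k\to0$ and, by Proposition \ref{prop:direction}, $d^k\to-g$.

The continuous function
\[
(w,d,t)\longmapsto\nabla f(w+td)^Td+\gamma\|d\|^2
\]
equals $-(1-\gamma)\|g\|^2<0$ at $(\bar w,-g,0)$, so it is negative near that point. Hence there is one $r>0$ for which the hypothesis of Lemma \ref{lem:ls}(ii) holds at $(w^k,d^k,\zeta^k)$ for all large $k\in K'$. For large $k\in K'$ we also have $\|d^k\|>\tau\zeta^k$, so the branch taken is (c). Therefore
\[
\tau\zeta^k\ \ge\ \widetilde\alpha^k\|d^k\|^2\ >\ \delta r\|d^k\|^2 .
\]
In the limit, $0\ge\delta r\|g\|^2$, a contradiction.
\end{proof}

\begin{remark}\label{rem:order}
The proofs use only that each of the finitely many components is visited once per epoch. Proposition \ref{prop:main} therefore also holds when the order changes arbitrarily between epochs. In particular, it holds for every realization of Random Reshuffling.
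\end{remark}

\section{Testing the printed scheme}
\label{sec:printed}
The existence of limit points does not depend on (C1) or (C2). The printed linesearch terminates for the reason given in Lemma \ref{lem:ls}, and the printed method accepts a linesearch step only if it ends in $\mathcal L(w^0)\subseteq\mathcal L(u)$. So the proof of Lemma \ref{lem:bounded} still applies.

Stationarity needs both changes. The two examples below satisfy all the assumptions of \cite{CMAL} and use the parameters of its experiments:
\[
\zeta^0=\tfrac12,\qquad\theta=\tfrac34,\qquad\tau=\gamma=\tfrac1{100},\qquad\delta=\tfrac9{10}.
\]
In both, $n=P=1$, so that $d^k=-f'(w^k)$ and $\tilde f^{k+1}=f(w^k)$. Every point visited lies in $[-2,2]$. The examples thus extend to any $P$ by appending the components $f_i(w)=\max\{0,|w|-2\}^2$ for $i\ge2$.

\subsection{Without (C1): convergence to a non-stationary point}
Take $f(w)=w^2/2$ and $w^0=1/12$, and start the linesearch from the estimate, as printed. The indices in \cite{CMAL} allow this estimate to be read as $\tilde f^{k+1}$ or as $\tilde f^k$, and we cover both readings. We claim that every iteration takes branch (c) with $\widetilde\alpha^k=0$ and $\alpha^k=\zeta^k$.

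Suppose that this holds before iteration $k$. With the convention $w^{-1}=w^0$, we then have
\[
\zeta^k=\tfrac12\left(\tfrac34\right)^k,\qquad
w^k=\tfrac1{12}\prod_{j<k}(1-\zeta^j),\qquad
\phi^k=\tilde f^k=f(w^{k-1}).
\]
Since $1-x\ge4^{-x}$ on $[0,\frac12]$ and $\sum_{j\ge0}\frac12(\frac34)^j=2$, it follows that $w^k\ge1/192$.

Branch (a) is not taken, because $\phi^0-\tilde f^1=0$ and, for $k\ge1$,
\[
\phi^k-\tilde f^{k+1}=f(w^{k-1})-f(w^k)\le\zeta^{k-1}(w^0)^2=\frac{\zeta^k}{108}<\gamma\zeta^k .
\]
Branch (b) is not taken, because $|d^k|\ge1/192>1/200\ge\tau\zeta^k$. Under either reading, the linesearch starts from $v\ge f(w^k)$ and returns $0$. Finally $\tilde f^{k+1}\le f(w^0)$, so branch (c) sets $\alpha^k=\zeta^k$. This proves the claim.

The iterates decrease to a limit $\bar w\ge1/192$, at which $f'(\bar w)\ne0$. Branch (d) never occurs, so the example applies with or without (C2). In particular, it refutes the theorem for the pseudocode as printed.

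\subsection{With (C1) but without (C2): the iterates freeze}
Take $f(w)=\frac52w^2$ and $w^0=1$. At $k=0$ we have $\tilde f^1=\phi^0$ and $d^0=-5$, so neither (a) nor (b) is taken. The trial point $-3/2$ increases $f$, and the linesearch returns $0$. Since $\tilde f^1=f(w^0)$, branch (c) gives $w^1=-3/2$ and $\zeta^1=3/8$.

At $k=1$ we have $\tilde f^2=45/8>f(w^0)$ and $d^1=15/2$, so again neither (a) nor (b) is taken. The trial point $21/16$ passes the first linesearch test, since
\[
f(21/16)<4.4<5.4<f(w^1)-\gamma\zeta^1|d^1|^2 .
\]
The next trial point, $13/8$, has a larger value, so $\widetilde\alpha^1=3/8$ and branch (d) is taken. But $\hat f^2=f(21/16)>f(w^0)$, so the printed branch rejects the step and changes neither the point nor the stepsize. The same iteration is then repeated forever at the non-stationary point $-3/2$.

\begin{remark}
With (C1) alone and the fixed order \eqref{eq:inner}, freezing is the only possible failure. If branch (d) never rejects a step, the run is a run of Algorithm \ref{alg:main}, and Proposition \ref{prop:main} applies. If it rejects at iteration $k$, then $(w^{k+1},\zeta^{k+1})=(w^k,\zeta^k)$ and $\phi^{k+1}\le\phi^k$, so that iteration repeats forever.
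\end{remark}

\section{Conclusions and further research}
\label{sec:conclusions}
With the two instructions that its original analysis presupposes, \CMAL{} has a stationary limit point. The proof rests on a pigeonhole argument and on one bound for the linesearch step. It requires only continuous gradients and allows any order of the components. We leave open whether the same guarantee can be obtained with a cheaper first linesearch test, one that avoids evaluating $f$ at the trial point.

\end{document}
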